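# Optimal Differential Privacy with Generalized Santha-Vazirani Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) showed that low-sensitivity queries can be answered privately and accurately with bits from a Santha-Vazirani source. We ask which other sources allow this, and at what price. We treat *every* generalized Santha-Vazirani source, in which an adversary who sees the past produces each symbol by rolling a die of its choice from a fixed closed set $\mathcal P$.

Accurate and private mechanisms exist exactly when the faces can be 2-colored so that every die can show both colors. In that case the optimal error for $\varepsilon$-differential privacy is $\varepsilon^{-s+o(1)}$, where $s$ is the largest exponent for which some $L^s$ norm is dominated by the maximum expectation over the dice. For finitely many dice the error is $\Theta(\varepsilon^{-s})$, and $s=1$ if and only if the source is extractable. If it is not extractable and the adversary may also dictate $b$ symbols, the optimal error grows by a factor $2^{\Theta(b)}$.

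The main tool is an errorless deterministic condenser of optimal rate for each of these sources. It comes from a betting game that has a winner on every input.

## 1 Introduction

Privacy guarantees are normally proved for fair coins, which a physical generator may fail to supply. The classical model of a defective generator is the $\gamma$-Santha-Vazirani (SV) source [SV86], whose every bit may have bias up to $\gamma<1$ given the earlier ones. Nearly fair bits cannot be extracted from it, and it does not support encryption or commitment [DOPS04]. More generally, encrypting long messages essentially requires an extractable source [BD07].

Differential privacy [DMNS06] behaves differently. The main theorem of Dodis, López-Alt, Mironov and Vadhan [DLMV12] gives, for every $\gamma<1$, an $\varepsilon$-differentially private mechanism for sensitivity-1 queries that runs on a $\gamma$-SV source. Its expected error is $O_\gamma(\varepsilon^{-1/(1-\log(1+\gamma))})$, against $\Theta(1/\varepsilon)$ with fair coins.

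**Less Structured Sources?** Later work considered other particular sources. Dodis and Yao [DY15] proved impossibility results for weak sources and most block sources, and showed that privacy implies a weak form of bit extraction. They also treated bias-control limited (BCL) sources [Dod01], which are SV sources in which the adversary may dictate $b$ bits. For these, their result amounts to an error lower bound of order $2^{\Omega_\gamma(b)}/\varepsilon$. Yao and Li [YL15] adapted the mechanism of [DLMV12] to BCL sources.

A common framework is the *generalized SV source* of Beigi, Etesami and Gohari [BEG17]. Fix a set $\mathcal P$ of distributions, called *dice*, on a finite alphabet. Before each symbol, the adversary looks at the past and chooses which die to roll. Any fixed assumption about one call to a generator, conditioned on the earlier calls, defines such a source. The extractable finite sets of dice have been classified [BBEG18]. To our knowledge, there is no such classification for privacy.

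**Main Question:** *Which sets of dice support differential privacy, and what is the best accuracy for each?*

**Our Main Result.** A *disperser* for $\mathcal P$ is a 2-coloring of the faces such that every die shows both colors with positive probability. Define

$$s(\mathcal P)=\sup\Big\{t\ge1:\ \text{for some distribution } Q,\ \ (\mathbb E_Q\psi^t)^{1/t}\le\max_{P\in\mathcal P}\mathbb E_P\psi\ \text{ for all }\psi\ge0\Big\}.$$

Both notions concern a single roll. Theorem 5.3 shows that they answer the question for every closed $\mathcal P$.

- Without a disperser, no private mechanism has error independent of the database size.
- With a disperser, the optimal error is $\varepsilon^{-s+o(1)}$, where $s=s(\mathcal P)$.
- If moreover $\mathcal P$ is finite or a polytope, the optimal error is $\Theta(\varepsilon^{-s})$, and $s=1$ exactly when the source is extractable. When $s>1$, letting the adversary dictate $b$ symbols costs a further factor $2^{\Theta(b)}$.

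So for finitely many dice, differential privacy needs only a disperser, while the accuracy of the Laplace mechanism needs an extractor. For BCL sources, the lower bound improves from order $2^{\Omega(b)}/\varepsilon$ to order $2^{\Omega(b)}\varepsilon^{-s}$, which is tight up to the base of the exponential.

Feasibility is the easy part, since coloring each symbol produces an SV source to which [DLMV12] applies. The substance of the theorem is the exponent, which this reduction can miss by an unbounded amount.

| Dice | Exponent from coloring and [DLMV12] | Optimal exponent |
|---|---|---|
| coins with $\Pr[1]\in[p_0,p_1]\subset(0,1)$ | $-1/\log\max(1-p_0,p_1)$ | the root of $(1-p_0)^s+p_1^s=1$ |
| $w$-bit blocks of min-entropy $k>w-1$ [CG88] | $1/(k-w+1)$ | $w/k$ |
| a fair $m$-sided die ($m$ even), overridden with probability $\beta$ [MM17] | $1/(1-\log(1+\beta))$ | $\log(1-\frac1m)/\log(1-\frac{1-\beta}m)$ |

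**Steering Toward Disagreement.** A mechanism with error $\rho$ must treat some two neighboring databases differently on a set of random tapes of $Q$-measure $\Omega(1/\rho)$. The inequality defining $s$ tensorizes, so the adversary can steer toward this set with probability $\Omega(\rho^{-1/s})$. When $s>1$, strict convexity then lets it turn the disagreement into a privacy violation. For SV bits, the steering step is a lemma of Gavinsky and Pudlák [GP20], and the second step corresponds to the necessity of consistent sampling in [DLMV12].

**Condensing by Betting.** For the upper bound we must select one of $N$ values so that none has probability above $O(N^{-1/s})$. We let $N$ players bet on the symbols, using only bets that no die makes profitable in expectation. No particular player is then likely to get rich. Yet for $t>s$, duality gives bets under which the sum of the $t$-th powers of the capitals grows *whatever symbol appears*. So some player must get rich, and we output that player.

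Keeping one martingale per outcome is an idea from the multi-bit extractor of [BBEG18], which needs a nontrivial bet that is exactly fair for all dice. The power potential removes that need. Our mechanism then adds noise and rounds the result, as in [DLMV12].

Three supporting proofs appear in Appendix A.

## 2 Dice, Sources and Differential Privacy

**Notation.** Logarithms are binary. Throughout, $\Sigma$ is a finite alphabet and $\mathcal P$ is a nonempty closed set of distributions on $\Sigma$. We assume that every face has positive probability under some die. We write

$$V(\psi)=\max_{P\in\mathcal P}\mathbb E_P\psi,\qquad \|\psi\|_{t,Q}=(\mathbb E_Q|\psi|^t)^{1/t}.$$

We call $\mathcal P$ *polyhedral* if its convex hull is a polytope. Finite sets and the sets in the table are polyhedral. Constants may depend on $\mathcal P$, but never on $\varepsilon$, $b$, the database or the number of symbols read.

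### 2.1 Random Sources

**Definition 2.1 (Generalized SV Source).** A *strategy with $b$ faults* assigns to each history $h\in\Sigma^*$ either a die from $\mathcal P$, which is rolled to give the next symbol, or a fixed next symbol, called a *fault*. Along every sequence, at most $b$ histories may be assigned faults. The source $\mathcal{GSV}(\mathcal P,b)$ is the set of distributions on infinite sequences produced by such strategies.

The case $b=0$ is the model of [BEG17]. Taking $\mathcal P$ to be the coins of bias at most $\gamma$ gives the SV source for $b=0$ and the BCL source in general. Randomized strategies give mixtures, to which our privacy and utility guarantees extend by averaging. After conditioning on a prefix, the remaining symbols again have a distribution in $\mathcal{GSV}(\mathcal P,b)$.

We call $\mathcal P$ *extractable* if, for each $\delta>0$, some function $\Sigma^n\to\{0,1\}$ has bias at most $\delta$ under all fault-free strategies.

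**Definition 2.2 (Exponent).** For $t\ge1$ and a distribution $Q$ on $\Sigma$, the pair $(t,Q)$ is *dominated* if $\|\psi\|_{t,Q}\le V(\psi)$ for all $\psi:\Sigma\to[0,\infty)$. The *exponent* $s=s(\mathcal P)$ is the supremum of $t$ over dominated pairs.

The pair $(1,P)$ is dominated for each $P\in\mathcal P$, so $s\ge1$. If $\mathcal P$ has a disperser, then $p=\max_{P,x}P(x)<1$. Testing the indicator of $x$ shows that a dominated pair has $Q(x)\le p^t$ for all $x$, so $s$ is finite. By compactness, the supremum is then attained.

The following lemma, proved in Appendix A.1, gives the last column of the table.

**Lemma 2.3.**

1. *Let $0<u_x<1$ and $\sum_xu_x\ge1$. If $\mathcal P=\{P:P(x)\le u_x\text{ for all }x\}$, then $s$ is the root of $\sum_xu_x^s=1$.*
2. *Let $|\Sigma|=m\ge2$ and $0<\beta<1$. If $\mathcal P=\{P:P(x)\ge(1-\beta)/m\text{ for all }x\}$, then $s=\log(1-\frac1m)/\log(1-\frac{1-\beta}m)$.*

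The next lemma is proved in Appendix A.2.

**Lemma 2.4.** *A polyhedral $\mathcal P$ is extractable if and only if $s(\mathcal P)=1$.*

### 2.2 Privacy and Utility

**The Model.** Databases may have any size, and two are *neighbors* if they differ in one row. The class $\mathcal F_d$ consists of the integer-valued queries that change by at most $d$ between neighbors. Counting queries belong to $\mathcal F_1$. A mechanism $M(D,f)$ reads the symbols of the source in order and has no other randomness. It must halt with an integer output with probability 1 under every distribution in the source.

**Definition 2.5 ([DLMV12]).** A mechanism $M$ is *$(\varepsilon,\mathcal R)$-differentially private* for $\mathcal F_1$ if

$$\Pr[M(D_1,f)=z]\le(1+\varepsilon)\Pr[M(D_2,f)=z]$$

for all neighbors $D_1,D_2$, all $f\in\mathcal F_1$, all $z$ and all distributions in the source $\mathcal R$. It has *$(\rho,\mathcal R)$-utility* if $\mathbb E|M(D,f)-f(D)|\le\rho$ for all $D$, $f$ and distributions in $\mathcal R$.

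Let $\rho^*(\varepsilon,b)$ be the infimum of the $\rho>0$ for which some mechanism has both properties with $\mathcal R=\mathcal{GSV}(\mathcal P,b)$. It is $\infty$ if there is no such $\rho$. In the language of [DLMV12], *accurate and private* mechanisms exist when $\rho^*(\varepsilon,b)<\infty$ for all $\varepsilon>0$.

**Main Question (Restated):** *When is $\rho^*(\varepsilon,b)$ finite, and how does it grow as $\varepsilon\to0$?*

We will need to truncate mechanisms uniformly over all adversaries.

**Lemma 2.6.** *For each $M,D,f,b$ and $\delta>0$ there is an $n$ such that, under every strategy with $b$ faults, $M(D,f)$ halts within $n$ symbols with probability at least $1-\delta$.*

*Proof.* The strategies form a closed subset of the compact space $(\mathcal P\sqcup\Sigma)^{\Sigma^*}$. The probability of not halting within $n$ symbols is continuous in the strategy and decreases pointwise to 0. By Dini's theorem the convergence is uniform. ∎

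## 3 Simple Approaches and a Lower Bound

**First Attempt.** We could color each symbol and apply [DLMV12]. This discards too much randomness. For bytes of min-entropy $7.1$ it gives exponent 10, while $s<1.13$.

**Second Attempt.** We could use the raw symbols as the low-order digits of the noise. The resulting exponent is the reciprocal of the min-entropy rate, which is correct for block sources. But for bytes that are overridden with probability $0.9$ it is about 53, whereas coloring gives about $13.5$ and $s\approx10.02$. Neither approach is optimal in general.

**A Disperser is Necessary.** Both of our lower bounds use the following events. Suppose $M$ has utility $\rho$, and put $L=\lceil8\rho\rceil$. Take a counting query $f$ and a chain of neighbors $D_0,\dots,D_L$ with $f(D_i)=i$. Let $E_i$ be the event $M(D_i,f)>L/2$. By Markov's inequality, every strategy satisfies

$$\Pr[E_0]\le\tfrac14,\qquad\Pr[E_L]\ge\tfrac34.\tag{3.1}$$

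**Lemma 3.1.** *If $\mathcal P$ has no disperser, then $\rho^*(\varepsilon,b)=\infty$ for all $\varepsilon$ and $b$.*

*Proof.* We use the standard forcing argument (cf. [CG88]). We claim that for every $A\subseteq\Sigma^n$, some fault-free strategy makes $\Pr[A]\in\{0,1\}$. This is trivial for $n=0$. For the inductive step, color each face $x$ by a value of $\Pr[A]$ in $\{0,1\}$ that can be forced after first symbol $x$. Some die has monochromatic support, and we roll it first.

If $M$ is private and has utility $\rho$, then (3.1) gives $\frac34(1+\varepsilon)^{-L}\le\Pr[E_0]\le\frac14$ under every strategy. Let $A$ be the event that $E_0$ occurs and $M(D_0,f)$ halts within $n$ symbols. For large $n$, Lemma 2.6 gives $0<\Pr[A]\le\frac14$ under every strategy, contradicting the claim. ∎

**General Lower Bound.** For the rest of this section, assume that $\mathcal P$ has a disperser. Fix $Q$ such that $(s,Q)$ is dominated. Let $S$ be the support of $Q$ and let $q=\min_{x\in S}Q(x)$.

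**Lemma 3.2.** *For every $Z:\Sigma^n\to[0,\infty)$, some fault-free strategy has $\mathbb EZ\ge\|Z\|_{s,Q^n}\ge\mathbb E_{Q^n}Z$, and some fault-free strategy has $\mathbb EZ\le\mathbb E_{Q^n}Z$.*

*Proof.* We prove the first claim by induction, the case $n=0$ being trivial. After first symbol $x$, the adversary can achieve expectation at least $\psi(x)=\|Z(x,\cdot)\|_{s,Q^{n-1}}$. A best first die therefore achieves at least $V(\psi)\ge\|\psi\|_{s,Q}=\|Z\|_{s,Q^n}$. For the second claim, apply the first to $\max Z-Z$. ∎

**Lemma 3.3.** *Suppose $s>1$. There are constants $c_1>0$ and $\lambda\ge1$, with $\lambda>1$ if $\mathcal P$ is polyhedral, such that for every $A\subseteq\Sigma^n$ and every $b$, some strategy with $b$ faults has*

$$\Pr[A]\ge c_1\min\{1,\lambda^bQ^n(A)\}^{1/s}.$$

With $\lambda=1$ this is Lemma 3.2 applied to the indicator of $A$, which suffices for $b=0$. The polyhedral case is proved in Appendix A.3.

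We now show that a *signed* function cannot hide from the adversary through cancellation.

**Lemma 3.4.** *Suppose $s>1$. There is a constant $c_2>0$ such that for every $F:\Sigma^n\to\{-1,0,1\}$ and every $b$, some strategy with $b$ faults has*

$$|\mathbb EF|\ge c_2\min\{1,\lambda^b\mu\}^{1/s},\qquad\text{where }\mu=Q^n(F\ne0).$$

*Proof.* Put $\theta=q/2$.

*Case 1: $\mu\ge\theta$.* Pointwise,

$$(1+F)^s+(1-F)^s=2+(2^s-2)\mathbf 1[F\ne0].$$

So for one choice of sign, $\|1\pm F\|_{s,Q^n}^s\ge1+(2^{s-1}-1)\theta$. Lemma 3.2 gives a strategy under which $\pm\mathbb EF$ is at least a positive constant.

*Case 2: $\mu<\theta$.* For $h\in S^{\le n}$, let $\mu_h=Q^n(F\ne0\mid h)$. Let $H$ consist of the histories $h$ with $\mu_h\ge\theta$ that have no proper prefix with this property. Each $h\in H$ has a parent $h'$, and $q\mu_h\le\mu_{h'}<\theta$. Thus $\theta\le\mu_h\le\frac12$.

Under $Q^n$ conditioned on $h\in H$, the variable $Z=1+F$ takes values in $\{0,1,2\}$ and has $\Pr[Z\ne1]\in[\theta,\frac12]$. The laws with these properties form a compact set containing no point mass. Since $s>1$, strict Jensen's inequality gives a constant $g>0$ with $\|Z\|_s-\mathbb EZ\ge g$ for all of them. By Lemma 3.2, there are two fault-free continuations from $h$, an upper and a lower one, whose expectations of $F$ differ by at least $g$.

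Let $A$ be the set of strings with a prefix in $H$. Every string in $S^n$ on which $F\ne0$ lies in $A$, so $Q^n(A)\ge\mu$. Follow the strategy of Lemma 3.3 for $A$ until a history in $H$ occurs. Then switch, either always to the upper continuation or always to the lower one. The two resulting strategies agree until $H$ is reached, so their expectations of $F$ differ by at least $g\Pr[A]$. One of them has $|\mathbb EF|\ge g\Pr[A]/2$. ∎

**Theorem 3.5.** *There are constants $c,\varepsilon_0>0$ such that $\rho^*(\varepsilon,b)\ge c\lambda^b\varepsilon^{-s}$ for all $b$ and all $0<\varepsilon\le\varepsilon_0$. Here $\lambda$ is as in Lemma 3.3 if $s>1$, and $\lambda=1$ if $s=1$.*

*Proof.* Let $M$ be private with utility $\rho$. Under every strategy, $|\Pr[E_i]-\Pr[E_{i-1}]|\le\varepsilon$. With (3.1) this gives $L\ge1/(2\varepsilon)$. Taking $\varepsilon_0\le\frac14$, we have $L\ge2$ and $\rho\ge(L-1)/8\ge L/16$. This settles the case $s=1$.

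Let $s>1$. By Lemma 2.6, choose $n$ so that each of the $L+1$ runs halts within $n$ symbols except with probability $\varepsilon$, under every strategy. Let $A_i\subseteq\Sigma^n$ be the event that run $i$ halts within $n$ symbols and $E_i$ occurs. Then $\Pr[E_i]-\varepsilon\le\Pr[A_i]\le\Pr[E_i]$, so every strategy has

$$|\Pr[A_i]-\Pr[A_{i-1}]|\le2\varepsilon.$$

Lemma 3.2 and (3.1) give $Q^n(A_0)\le\frac14$ and $Q^n(A_L)\ge\frac34-\varepsilon\ge\frac12$. Hence $Q^n(A_i\triangle A_{i-1})\ge1/(4L)$ for some $i$. Applying Lemma 3.4 to $F=\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}}$ yields

$$2\varepsilon\ge c_2\min\{1,\lambda^b/(4L)\}^{1/s}.$$

For $\varepsilon_0<c_2/2$ this forces $L\ge\frac14\lambda^b\big(c_2/(2\varepsilon)\big)^s$, and $\rho\ge L/16$ finishes the proof. ∎

## 4 Errorless Condensing by Betting

**Definition 4.1.** A function $\mathsf{Cond}:\Sigma^n\to\{0,\dots,N-1\}$ is an *$(N,\eta)$-condenser* for a source if every output has probability at most $\eta$ under every distribution in the source.

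The definition allows no exceptional event. Some output has $Q^n$-measure at least $1/N$, so Lemma 3.2 forces $N\ge\eta^{-s}$. We show that this bound is essentially attained. The best asymptotic min-entropy rate of an errorless condenser is therefore exactly $1/s$, which for SV bits was shown in [GP20].

A *bet* is an element of

$$K=\{\psi\in[0,\infty)^\Sigma:V(\psi)\le1\}.$$

A player who places the bet $\psi$ has its capital multiplied by $\psi(x)$ when $x$ appears. The set $K$ is compact, because every face is possible under some die. Fix $B\ge2$ with $\psi(x)\le B$ for all $\psi\in K$ and all $x$.

**Theorem 4.2.** *Suppose $s<\infty$. For each $\tau>0$ there is a constant $C_\tau$ such that for every integer $J\ge1$, there is a function that is an $(N,B^{b-J})$-condenser for $\mathcal{GSV}(\mathcal P,b)$ for every $b$, with*

$$N\le C_\tau B^{(s+\tau)J}.$$

*If $\mathcal P$ is polyhedral, this also holds for $\tau=0$.*

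The proof needs a definition and a lemma. A *$t$-portfolio* consists of bets $\psi_1,\dots,\psi_k\in K$ and numbers $a_1,\dots,a_k\ge0$ such that

$$\sum_{i=1}^ka_i\big(\psi_i(x)^t-1\big)\ge1\qquad\text{for every }x\in\Sigma.\tag{4.1}$$

Its *cost* is $\sum_i\big((k+1)a_i+1\big)$.

**Lemma 4.3.** *A $t$-portfolio exists for every $t>s$. If $\mathcal P$ is polyhedral, there are constants $C,d,\tau_*>0$ such that for $s<t\le s+\tau_*$, some $t$-portfolio has cost at most $C(t-s)^{-d}$.*

*Proof.* Consider the convex hull of the vectors $(\psi(x)^t-1)_{x\in\Sigma}$ for $\psi\in K$. Suppose it misses the open positive orthant. A separating hyperplane then gives a distribution $Q'$ with $\mathbb E_{Q'}\psi^t\le1$ for all $\psi\in K$. By homogeneity $(t,Q')$ is dominated, contradicting $t>s$. So some finite convex combination of these vectors is strictly positive, and scaling it gives (4.1).

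Now let $\mathcal P$ be polyhedral. Then $K$ is a polytope, with vertices $\psi_1,\dots,\psi_k$. If $\psi=\sum_i\pi_i\psi_i$ is a convex combination, then $\psi^t\le\sum_i\pi_i\psi_i^t$ pointwise. Hence (4.1) can be satisfied using only the vertices.

Let $\Gamma(t)$ be the matrix with entries $\psi_i(x)^t-1$. The polyhedron $\{a\ge0:\Gamma(t)a\ge\mathbf 1\}$ is nonempty and contains no line, so it has a vertex. The nonzero coordinates $a'$ of that vertex solve $\Gamma'(t)a'=\mathbf 1$ for some nonsingular square submatrix $\Gamma'(t)$ of $\Gamma(t)$.

Every minor of $\Gamma(t)$ is real-analytic for $t>0$. It is therefore either identically zero or vanishes to finite order, possibly zero, at $s$. There are finitely many minors. So there are $c',d,\tau_*>0$ such that every minor that is not identically zero has absolute value at least $c'(t-s)^d$ on $(s,s+\tau_*]$. The entries of $\Gamma(t)$ are bounded on this interval, so Cramer's rule gives $a_i=O((t-s)^{-d})$ for all $i$. ∎

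**Proof of Theorem 4.2.** Let $\tau_0,\dots,\tau_{J-1}>0$ be chosen later. Put $t_j=s+\tau_j$, fix a $t_j$-portfolio, and let $\Lambda_j$ be its cost.

*The game.* There are $N$ players, each with initial capital 1, and stages $j=0,\dots,J-1$. Every player entering stage $j$ will have capital in $[B^j,B^{j+1})$. During stage $j$, the *weight* of such a player with current capital $v$ is $(v/B^{j+1})^{t_j}$. The player is *active* if this weight is below 1.

While the active players have total weight at least $\Lambda_j$, play the following round with the $t_j$-portfolio.

1. Form disjoint groups $1,\dots,k$ of active players, where group $i$ has total weight $W_i\in[(k+1)a_i,\ (k+1)a_i+1]$.
2. Let each member of group $i$ place the bet $\psi_i$. All other capitals stay unchanged.
3. Read one symbol and update the capitals.

The groups can be filled greedily in order of player index, since each active weight is below 1 and their total is at least $\Lambda_j$. When the loop stops, the active players are eliminated. The others *survive* the stage. Each survivor has capital in $[B^{j+1},B^{j+2})$, because one bet multiplies capital by at most $B$. The output is the smallest index of a survivor of the last stage.

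*Every stage ends.* Whichever symbol $x$ appears, the total weight changes by

$$\sum_iW_i\big(\psi_i(x)^{t_j}-1\big)\ge(k+1)-k=1.$$

Here we used (4.1), and the fact that the excess weight of each group, which is at most 1, is multiplied by a number that is at least $-1$. The total weight never exceeds $NB^{t_j}$, so the stage has at most $NB^{t_j}$ rounds. After padding, the game is a function of a fixed number $n$ of symbols.

*Someone always survives.* Let $\Phi_j=\sum(v/B^j)^s$, summed over the capitals of the players entering stage $j$. Define $\Phi_J$ in the same way for the final survivors. Thus $\Phi_0=N$.

At the start of stage $j$ the total weight is at least $B^{-t_j}\Phi_j$, since $v/B^j\ge1$. At its end, the eliminated players have total weight below $\Lambda_j$. The survivors have total weight at most $B^{\tau_j}\Phi_{j+1}$, since $v/B^{j+1}<B$. The total weight has not decreased, so

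$$\Phi_j\le B^{s+2\tau_j}(\Phi_{j+1}+\Lambda_j).$$

If nobody survives, then $\Phi_J=0$, and iterating gives

$$N\le N_0:=\sum_{j=0}^{J-1}\Lambda_j\,B^{s(j+1)+2(\tau_0+\dots+\tau_j)}.$$

We take $N=\lfloor N_0\rfloor+1$, so there is a survivor on every input.

*The number of players.* In general, take all $\tau_j=\tau/2$ and use the same portfolio in every stage. The sum is geometric, and $N_0\le2\Lambda_0B^{(s+\tau)J}$.

If $\mathcal P$ is polyhedral, take $\tau_j=\tau_*/(J-j)^2$. Then $\sum_j\tau_j\le2\tau_*$, and Lemma 4.3 allows $\Lambda_j=O((J-j)^{2d})$. Writing $r=J-j$, we get

$$N_0=O\Big(B^{sJ}\sum_{r\ge1}r^{2d}B^{-s(r-1)}\Big)=O(B^{sJ}).$$

*Nobody is likely to survive.* Fix a player and a strategy with $b$ faults. A roll does not increase the player's expected capital, because its bet lies in $K$. A fault multiplies the capital by at most $B$. Hence the capital times $B^{-(\text{faults so far})}$ is a nonnegative supermartingale starting at 1. A final survivor has capital at least $B^J$. By Markov's inequality, our player survives with probability at most $B^{b-J}$. ∎

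## 5 Optimally Accurate and Private Mechanisms for Bounded Sensitivity Functions

Let $\chi:\Sigma\to\{0,1\}$ be a disperser. We use $\chi$ for the coarse part of the noise and the condenser for the fine part.

**Weak Bits.** By compactness, every die shows each color with probability at least some $\kappa_0\in(0,\frac12]$. A *weak bit* is the majority color of $2b+1$ fresh symbols. Given any past, it takes each value with probability at least

$$\kappa=\kappa_0^{2b+1}.$$

Indeed, with at least this probability all the rolled symbols have the desired color, and at most $b$ symbols are faults.

**The Mechanism.** Let $\mathsf{Cond}$ be an $(N,\eta)$-condenser for $\mathcal{GSV}(\mathcal P,b)$. On input $(D,f)$, the mechanism $M$ proceeds as follows.

1. Draw a weak bit $\sigma$. Then draw weak bits until a 0 appears, and let $T$ be the number of 1s before it. Put $G=T$ if $\sigma=1$, and $G=-1-T$ otherwise.
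2. Let $Y$ be the value of $\mathsf{Cond}$ on the next $n$ symbols, and put $X=NG+Y$.
3. Output $2N\lfloor(f(D)+X)/(2N)\rfloor$.

The order of the first two steps matters. It keeps $Y$ unpredictable even after conditioning on a very unlikely value of $G$. Also, whether a given $z$ is output depends on a bounded number of symbols, so $M$ meets the finite-precision requirement of [DLMV12].

**Lemma 5.1.** *$M$ is $(\eta\kappa^{-4},\mathcal{GSV}(\mathcal P,b))$-differentially private for $\mathcal F_1$.*

*Proof.* Fix a strategy and let $p_g=\Pr[G=g]$. We first show that

$$p_{g'}\le\kappa^{-2}p_g\qquad\text{whenever }|g-g'|=1.\tag{5.1}$$

For a bit $e$, let $\pi=\Pr[\sigma=e,\ T\ge i]$. Both $\Pr[\sigma=e,\ T=i]$ and $\Pr[\sigma=e,\ T=i+1]$ lie in $[\kappa^2\pi,\pi]$. This covers all adjacent pairs except $\{-1,0\}$, and $p_{-1},p_0\in[\kappa^2,1]$.

Next, condition on any prefix that completes step 1. The remaining symbols come from $\mathcal{GSV}(\mathcal P,b)$, so for every integer $x$,

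$$\Pr[X=x]\le\eta\,p_{\lfloor x/N\rfloor}.\tag{5.2}$$

Let $D_1,D_2$ be neighbors and let $z$ be a multiple of $2N$. Put $u=z-f(D_2)$ and $g=\lceil u/N\rceil$. The output on $D_2$ is $z$ exactly when $X\in[u,u+2N-1]$. This interval contains $[Ng,Ng+N-1]$, so $\Pr[M(D_2,f)=z]\ge p_g$.

The corresponding interval for $D_1$ is shifted by at most 1. It contains at most one new integer $x\in\{u-1,u+2N\}$, and $|\lfloor x/N\rfloor-g|\le2$. By (5.1) and (5.2), $\Pr[X=x]\le\eta\kappa^{-4}p_g$. Therefore

$$\Pr[M(D_1,f)=z]\le(1+\eta\kappa^{-4})\Pr[M(D_2,f)=z].\qquad∎$$

**Lemma 5.2.** *$M$ halts with probability 1 and has $(2N/\kappa,\mathcal{GSV}(\mathcal P,b))$-utility.*

*Proof.* We have $\Pr[T\ge i]\le(1-\kappa)^i$. So $M$ halts with probability 1, and $\mathbb E|G|\le1+\mathbb ET\le1/\kappa$. The error is at most $N|G|+2N$, and $2\le1/\kappa$. ∎

We can now assemble the main theorem.

**Theorem 5.3.** *Let $\mathcal P$ be a nonempty closed set of dice on a finite alphabet, and let $s=s(\mathcal P)$. If $\mathcal P$ has no disperser, then $\rho^*(\varepsilon,b)=\infty$ for all $\varepsilon$ and $b$. If it has one, then $s<\infty$, and there is an $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

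1. *There is a constant $c>0$, and for each $\tau>0$ a constant $C'_\tau$, such that*
$$c\,\varepsilon^{-s}\le\rho^*(\varepsilon,0)\le C'_\tau\,\varepsilon^{-s-\tau}.$$
2. *If $\mathcal P$ is polyhedral, then $\rho^*(\varepsilon,0)=\Theta(\varepsilon^{-s})$. This is $\Theta(1/\varepsilon)$ if and only if $\mathcal P$ is extractable.*
3. *If $\mathcal P$ is polyhedral and not extractable, there are constants $c,C>0$ and $\lambda,\lambda'>1$ such that for every $b\ge0$,*
$$c\,\lambda^b\varepsilon^{-s}\le\rho^*(\varepsilon,b)\le C(\lambda')^b\varepsilon^{-s}.$$

*The lower bounds hold already for a counting query.*

*Proof.* The impossibility is Lemma 3.1. The lower bounds are Theorem 3.5, and Lemma 2.4 identifies the case $s=1$.

For the upper bounds, apply Theorem 4.2 with $J=b+\lceil\log_B(1/(\varepsilon\kappa^4))\rceil$. Then $\eta=B^{b-J}\le\varepsilon\kappa^4$, so $M$ is $\varepsilon$-differentially private by Lemma 5.1. By Lemma 5.2 its expected error is at most

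$$\frac{2C_\tau}{\kappa}\left(\frac{B^{b+1}}{\varepsilon\kappa^4}\right)^{s+\tau}.$$

Substitute $\kappa=\kappa_0^{2b+1}$, and take $\tau=0$ in the polyhedral case. ∎

**Extensions.** For $\mathcal F_d$, both bounds scale by $d$. For the upper bound, answer $\lfloor f/d\rfloor\in\mathcal F_1$ and multiply by $d$. For the lower bound, consider $d$ times a counting query.

The proof of Theorem 3.5 uses only a bound on the statistical distance between neighbors. Also, $(\varepsilon+\delta)$-differential privacy implies $(\varepsilon,\delta)$-differential privacy. So for polyhedral dice with a disperser and no faults, the optimal error under $(\varepsilon,\delta)$-differential privacy is $\Theta((\varepsilon+\delta)^{-s})$ when $\varepsilon+\delta$ is small.

**What Remains Open.** We do not know whether $\tau$ can be removed for non-polyhedral sets, and our bases $\lambda,\lambda'$ do not match. For fixed $\mathcal P$ and $b$, the mechanism reads $\mathrm{poly}(1/\varepsilon)$ symbols in expectation. We make no claim about the complexity of finding dispersers or portfolios when $\mathcal P$ is part of the input.

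## A Proofs

### A.1 Proof of Lemma 2.3

In each part, let $s_0$ denote the claimed value.

*Part 1.* If $(t,Q)$ is dominated, testing the indicator of $x$ gives $Q(x)\le u_x^t$. So $\sum_xu_x^t\ge1$, and $t\le s_0$.

Conversely, take $Q(x)=u_x^{s_0}$ and any $\psi\ge0$. A die maximizing $\mathbb E_P\psi$ fills the faces to capacity in decreasing order of $\psi$. If $\theta$ is the value of $\psi$ on the last face that receives mass, then

$$V(\psi)=\theta+\sum_xu_x(\psi(x)-\theta)_+.$$

We have $\psi\le\theta+\sum_x(\psi(x)-\theta)_+\mathbf 1_{\{x\}}$ and $\|\mathbf 1_{\{x\}}\|_{s_0,Q}=u_x$. The triangle inequality gives $\|\psi\|_{s_0,Q}\le V(\psi)$.

*Part 2.* Here $V(\psi)=(1-\beta)\mathbb E_U\psi+\beta\max\psi$, where $U$ is uniform. Let $(t,Q)$ be dominated. Some face has $Q$-probability at most $1/m$. Testing the indicator of its complement gives $(1-\frac1m)^{1/t}\le1-\frac{1-\beta}m$, so $t\le s_0$.

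Conversely, the concave function $y\mapsto y^{1/s_0}-\beta-(1-\beta)y$ vanishes at $1-\frac1m$ and at 1. It is therefore nonpositive on $[0,1-\frac1m]$. This shows $\|\psi\|_{s_0,U}\le V(\psi)$ for all indicators $\psi$. Every $\psi\ge0$ is a nonnegative combination of indicators of nested sets, and $V$ is additive on such combinations. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2.4

Suppose $s>1$, and take a dominated pair $(t,Q)$ with $t>1$. Any function $\Sigma^n\to\{0,1\}$ takes some value on a set of $Q^n$-measure at least $\frac12$. The induction in Lemma 3.2 applies to any dominated pair, so some strategy gives this value probability at least $2^{-1/t}>\frac12$. Hence $\mathcal P$ is not extractable.

For the converse, replace $\mathcal P$ by the vertices of its convex hull. This changes neither $V$ nor extractability. We use the following result.

> **[BBEG18, Theorem 1].** A finite set $\mathcal P$ is extractable if and only if, for every nonempty $\mathcal P'\subseteq\mathcal P$, some nonzero real function on the union of the supports of the dice in $\mathcal P'$ has mean zero under every die in $\mathcal P'$.

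Suppose $\mathcal P$ is not extractable, and let $\mathcal P'$ violate this condition. Let $Q$ be the average of its dice and $S$ the support of $Q$. If $\varphi:S\to\mathbb R$ is nonzero and $\mathbb E_Q\varphi=0$, then the numbers $\mathbb E_P\varphi$ for $P\in\mathcal P'$ sum to zero and are not all zero. One of them is therefore positive. By compactness there is an $\alpha\in(0,1]$ with

$$\max_{P\in\mathcal P'}\mathbb E_P\varphi\ge\alpha\|\varphi\|_\infty\qquad\text{whenever }\mathbb E_Q\varphi=0.$$

We claim that $(1+\alpha,Q)$ is dominated. It suffices to consider $\psi\ge0$ with $\mathbb E_Q\psi=1$. Let $\varphi=\psi-1$ on $S$. Bernoulli's inequality gives $\psi^\alpha\le1+\alpha\|\varphi\|_\infty$ on $S$. Hence

$$\|\psi\|_{1+\alpha,Q}\le(1+\alpha\|\varphi\|_\infty)^{1/(1+\alpha)}\le1+\alpha\|\varphi\|_\infty\le V(\psi).$$

Thus $s\ge1+\alpha$. ∎

### A.3 Proof of Lemma 3.3

Let $\mathcal P$ be polyhedral with $s>1$, and let $Q,S,q$ be as in Section 3. Note that $|S|\ge2$, since $Q(x)\le p^s<1$ for all $x$. Step 2 below extends to general dice an observation of Dodis [Dod01] for BCL sources: $b$ faults can make an event of probability $2^{-O(b)}$ likely.

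*Step 1: pushing in any direction.* Let $\varphi:S\to\mathbb R$ be nonzero with $\mathbb E_Q\varphi=0$. For small $y>0$, let $\psi_y$ equal $1+y\varphi$ on $S$ and 0 elsewhere. Since $s>1$ and $\varphi$ is not constant,

$$V(\psi_y)\ge\|\psi_y\|_{s,Q}>\mathbb E_Q\psi_y=1.$$

The maximum defining $V(\psi_y)$ is attained at one of the finitely many vertices of the convex hull of $\mathcal P$, and these belong to $\mathcal P$. For small enough $y$, every vertex with $P(S)<1$ has $\mathbb E_P\psi_y<1$. So some vertex supported in $S$ has $\mathbb E_P\varphi>0$.

By compactness there is an $\alpha\in(0,1]$ such that, whenever $\mathbb E_Q\varphi=0$, some die $P$ supported in $S$ satisfies

$$\mathbb E_P\varphi\ge\alpha\|\varphi\|_\infty.\tag{A.1}$$

Put $\lambda=1+\alpha^2/2$. Write $\mu=Q^n(A)$, and $\mu_h=Q^n(A\mid h)$ for $h\in S^{\le n}$.

*Step 2: the case $\mu\ge\lambda^{-b}$.* First allow unlimited faults. At a history $h$ of length less than $n$ with $\mu_h>0$, define $\varphi(x)=\mu_{hx}/\mu_h-1$ for $x\in S$. Then $\mathbb E_Q\varphi=0$.

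- If $\|\varphi\|_\infty\le\alpha/2$, roll a die satisfying (A.1). Since $1/(1+\varphi)\le1-\varphi+2\varphi^2$ for $|\varphi|\le\frac12$, we get
$$\mathbb E_P[\mu_h/\mu_{hx}]\le1-\alpha\|\varphi\|_\infty+2\|\varphi\|_\infty^2\le1.$$
- Otherwise (A.1) gives an $x\in S$ with $\varphi(x)\ge\alpha^2/2$. Use a fault to select $x$, so that $\mu_{hx}\ge\lambda\mu_h$.

The history stays in $S^*$ and $\mu_h$ stays positive. So the final string lies in $A$ and has $\mu_h=1$. Moreover, $\lambda^{(\text{faults so far})}/\mu_h$ is a supermartingale. By Markov's inequality, more than $b$ faults are used with probability at most $\lambda^{-b-1}/\mu\le1/\lambda$. The strategy that gives up when a $(b+1)$-st fault is needed therefore has $\Pr[A]\ge1-1/\lambda$.

*Step 3: the case $\mu<\lambda^{-b}$.* Let $H'$ be the set of histories in $S^{\le n}$ at which $\mu_h\ge\lambda^{-b}$ holds for the first time. Comparing with the parent gives $\mu_h\le\lambda^{-b}/q$ for $h\in H'$. Every string in $A\cap S^n$ has a prefix in $H'$, so $H'$ is reached with $Q^n$-probability at least $q\lambda^b\mu$.

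By Lemma 3.2, some fault-free strategy reaches $H'$ with probability at least $(q\lambda^b\mu)^{1/s}$. From there, apply Step 2 to the remaining symbols. The lemma follows with $c_1=(1-1/\lambda)q^{1/s}$. ∎
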